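# Variance Collapse of the Wasserstein Posterior in Gaussian Linear Models: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein posterior (WASP) approximates a posterior distribution by the barycenter of subset posteriors. In the Gaussian linear model with known error variances and a flat prior, it is known to be asymptotically exact when the dimension $p$ is fixed and the subset designs are similar. We determine how far this extends when credible intervals are required for all linear contrasts. Suppose that every subset precision matrix is within a factor $1\pm b$ of the full data precision, with $b\le1/2$. Over all designs, the smallest ratio of the WASP variance of a contrast to its true posterior variance is $\cos^2\{\min(b\log p/\pi,\pi/2)\}+O(b)$. The intercept of a polynomial regression attains this value. Coverage can therefore tend to zero while $b\to0$. For random partitions into $k$ subsets with $\log p\le k\le p^{O(1)}$, all variances are asymptotically correct for all designs with leverages at most $\ell$ if and only if $k\ell\log^2p\to0$. With nearly equal leverages, the barycenter thus needs subsets of size much larger than $p\log^2p$, although $p\log p$ suffices for the subset covariances. For small $b$ the failures require extremely ill-conditioned designs, and a linear change of coordinates removes them.

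## 1 Introduction

Divide-and-conquer methods make posterior sampling feasible for large data by running a sampler on each of $k$ subsets and merging the results. The merging step can use weighted averages of draws (Scott et al., 2016), a geometric median (Minsker et al., 2014), or a barycenter in Wasserstein space (Srivastava et al., 2015). The last choice gives the WASP. A main argument for it is that it preserves posterior uncertainty.

Srivastava, Li and Dunson (2018, Section 3.2.1) justify this argument in the weighted linear model. They assume that $p$ is fixed and that the normalized subset Gram matrices share a positive definite limit. They then prove that the squared $W_2$ distance between the WASP and the full data posterior is $o(n^{-1})$ in expectation. Li et al. (2017) treat scalar functionals in regular models, and Shyamalkumar and Srivastava (2022) treat generalized linear models, both in fixed dimension. Dobriban and Sheng (2021) allow the dimension to grow, but study averaged point estimates. None of these results says whether the joint barycenter gives valid intervals for every contrast when $p$ grows or the design is ill-conditioned.

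This is a question about the Wasserstein mean of covariance matrices. That mean lies below the arithmetic mean, but it is not monotone and need not lie above the harmonic mean (Bhatia et al., 2019). Its eigenvalues stay within the range of the input eigenvalues (Altschuler et al., 2021), while in infinite dimensions it can be singular for injective inputs (Zemel, 2023). The full data posterior covariance is exactly the harmonic mean of the subset covariances. We therefore need to know how far below the harmonic mean the barycenter can fall when its inputs are nearly equal.

We answer this question in three steps. First, we show that the $W_2$ guarantee holds in every dimension, but that the worst variance ratio follows a cosine law in $b\log p$, where $b$ is the relative imbalance between subsets. The ratio collapses at $b\log p=\pi^2/2$. Second, we show that ordinary polynomial regression is extremal. Third, we find the threshold for random partitions when $\log p\le k\le p^{O(1)}$. It differs from the threshold obtained by inserting the random imbalance into the cosine law. To our knowledge all three results are new.

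Several ingredients are known. The logarithmic sensitivity of matrix square roots is due to Mathias (1993, 1997), and Edelman and Mascarenhas (1995) found it for Cholesky factors. Carlier et al. (2010) showed that optimal transport becomes triangular under graded scaling. Foulquié Moreno et al. (2011) describe the logarithmic phase of orthogonal polynomials at a fixed jump of the weight. We also use the dyadic argument of Rademacher and Menshov. We prove the versions that we need.

## 2 Preliminaries

### 2.1 Barycenters of Gaussian measures

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the Loewner order, and $\kappa(\cdot)$ for the condition number. Constants $C$ and constants in $O(\cdot)$ are absolute unless stated otherwise.

The $W_2$ barycenter of $N_p(\mu_j,V_j)$ $(j=1,\dots,k)$ is $N_p(\bar\mu,\bar V)$, where $\bar\mu=k^{-1}\sum_j\mu_j$ and $\bar V$ is the unique positive definite solution of
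$$\bar V=k^{-1}\sum_j(\bar V^{1/2}V_j\bar V^{1/2})^{1/2}\tag{1}$$
(Agueh and Carlier, 2011). The matrices $T_j=\bar V^{-1/2}(\bar V^{1/2}V_j\bar V^{1/2})^{1/2}\bar V^{-1/2}$ satisfy
$$T_j\succ0,\qquad T_j\bar VT_j=V_j,\qquad k^{-1}\sum_jT_j=I.\tag{2}$$
We use three known consequences:
$$\bar V\preceq\tilde V:=k^{-1}\sum_jV_j,\qquad\det\bar V\ge\min_j\det V_j,\qquad\lambda_{\min}(\bar V)\ge\min_j\lambda_{\min}(V_j).\tag{3}$$
The first holds because $\tilde V-\bar V=k^{-1}\sum_j(T_j-I)\bar V(T_j-I)$. The second holds because concavity gives $\sum_j\log\det T_j\le0$. The third follows from (1) and operator monotonicity of the square root.

Two factorizations of a matrix $A\succ0$ appear in the proofs. The Cholesky factor $U(A)$ is upper triangular, has positive diagonal, and satisfies $UU^T=A$. For $N\succ0$, the factor
$$L(N,A)=N^{-1}(NAN)^{1/2}$$
satisfies $LL^T=A$ and $NL\succ0$.

### 2.2 Subset posteriors in the weighted linear model

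Let $y=X\theta+e$, where $e\sim N_n(0,\Sigma)$, $\Sigma=\mathrm{diag}(\sigma_i^2)$ is known, and $X$ has rows $x_i^T$ and rank $p$. Under a flat prior the posterior is $\Pi_n=N_p(\mu,V)$ with $V=(X^T\Sigma^{-1}X)^{-1}$.

Partition the observations into $S_1,\dots,S_k$ and raise each subset likelihood to the power $k$. Subset posterior $j$ is $N_p(\mu_j,V_j)$, where $\mu_j$ is the subset weighted least squares estimate and $V_j=(kX_j^T\Sigma_j^{-1}X_j)^{-1}$. The WASP is their barycenter $\bar\Pi_n$. Any positive definite $V_1,\dots,V_k$ arise from some design with $p$ rows per subset.

Put $u_i=V^{1/2}x_i/\sigma_i$ and
$$G_j=k\sum_{i\in S_j}u_iu_i^T=V^{1/2}V_j^{-1}V^{1/2},\qquad\text{so that}\quad k^{-1}\sum_jG_j=\sum_iu_iu_i^T=I.$$

**Definition.** The partition is *$b$-balanced* if $\max_j\|G_j-I\|\le b$. The *maximal leverage* is $\ell=\max_i|u_i|^2\ge p/n$. The *variance ratio* of a contrast $a^T\theta$ is $R(a)=a^T\bar Va/a^TVa$. Its extremes over $a\ne0$ are $R_{\min}$ and $R_{\max}$.

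The assumption of Srivastava et al. (2018) implies $b$-balance with $b\to0$. Balance and leverage are invariant under linear changes of the parameter, but $R_{\min}$ is not.

## 3 Theoretical limits of the WASP

### 3.1 Balanced partitions

We begin with what survives in every dimension. All proofs are in the appendices.

**Proposition 1.** *Suppose that the partition is $b$-balanced with $b\le1/2$.*

*(a) $(1-b)^p\le R_{\min}\le R_{\max}\le(1-b^2)^{-1}$.*

*(b) $E\,W_2^2(\bar\Pi_n,\Pi_n)\le6b^2\,\mathrm{tr}\,V$.*

*(c) The WASP interval $a^T\bar\mu\pm z(a^T\bar Va)^{1/2}$ has coverage $2\Phi(z\sqrt{R'})-1$ for some $R'\in[(1-b^2)R(a),R(a)]$.*

Part (b) extends the known $W_2$ bound to all dimensions and designs. Part (c) shows that coverage is governed by $R(a)$, which a bound in terms of $\mathrm{tr}\,V$ does not control. Define
$$\psi(\tau)=\cos^2\{\min(\tau/\pi,\ \pi/2)\},\qquad\beta=\operatorname{artanh}b.$$

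**Theorem 2.** *Suppose that the partition is $b$-balanced with $b\le1/2$. Let $q=\min\{p,\,3+\log\kappa(V)\}$ and $\epsilon=-\log(1-b)$. Then*
$$R_{\min}\ge\frac{\psi\{\epsilon(\log q+4)\}}{1+b}\ge\psi(b\log q)-Cb.$$

The next theorem shows that the function $\psi$, including its constants, is exact.

**Theorem 3.** *Let $0<b\le1/2$. The infima below are over all sample sizes, all $k$, and all $b$-balanced partitions.*

*(a) Over designs with $p\ge2$ columns,*
$$\inf R_{\min}=\psi(b\log p)+O(b).$$

*(b) Over designs of any dimension with $\kappa(V)\le K$, where $K\ge e^e$,*
$$\inf R_{\min}=\psi(b\log\log K)+O\{b\log(1/b)\}.$$

*(c) Over designs with $p$ columns, $\inf R_{\min}\le4r^{2p}/(1-r^{2p})$, where $r=\tanh\{\pi^2/(4\beta)\}<1$.*

*Two subsets suffice for all three upper bounds.*

Thus, as $b\to0$, the WASP is calibrated for all contrasts and all designs if and only if $b\log p\to0$. If $b\log p\to\tau$, the worst coverage tends to $2\Phi\{z\sqrt{\psi(\tau)}\}-1$, which is zero for $\tau\ge\pi^2/2$. For fixed $b$, part (c) and Proposition 1(a) show that the worst ratio is $e^{-\Theta(p)}$.

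### 3.2 Random partitions

Now assign the observations to the $k\ge2$ subsets independently and uniformly, and independently of $y$. The mean subset size is $m=n/k$. The matrix Chernoff inequality (Tropp, 2012) gives
$$P\Big(\max_j\|G_j-I\|>b\Big)\le2kp\exp\{-b^2/(3k\ell)\}\qquad(0<b\le1).\tag{4}$$
The subset covariances are therefore accurate once $k\ell\log(kp)\to0$. For $k\le p^{O(1)}$, combining (4) with Theorem 2 shows that the barycenter is accurate once $k\ell\log^3p\to0$. The true threshold lies between these conditions.

**Theorem 4.** *Along any sequence of designs with*
$$\ell\log(2p)\,\{k\log(kp)+\log^2(2p)\}\to0,$$
*the WASP is defined with probability tending to one, and $R_{\min},R_{\max}\to1$ in probability.*

**Theorem 5.** *Fix $\tau>0$ and $\alpha\ge1$. Let $p\to\infty$ and $2\le k=k(p)\le p^\alpha$. There are designs with $\ell\sim p/n$ and $(k-1)\ell\log^2p\to\tau^2$, and nonrandom contrasts $a$, such that*
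$$\max_j\|G_j-I\|=O_P(\log^{-1/2}p),\qquad R(a)\to\cos^2(\tau/\pi)\ \text{ in probability}.$$

**Corollary 6.** *Let $p\to\infty$, $\log p\le k\le p^\alpha$ for a fixed $\alpha\ge1$, and $\ell_p>0$. Then $R_{\min}\to1$ in probability for every sequence of designs with $\ell\le\ell_p$ if and only if $k\ell_p\log^2p\to0$.*

When $\ell\asymp p/n$, this condition reads $m\gg p\log^2p$. Taking $\tau=\pi^2/2$ in Theorem 5 gives subsets of size $m\asymp p\log^2p$ for which a fixed contrast has coverage tending to zero.

## 4 Examples

### 4.1 Polynomial regression

Let $\nu$ be the arcsine law on $[-1,1]$. Consider
$$y_i=\sum_{l=0}^{p-1}\theta_l(\eta t_i)^l+e_i,\qquad\Sigma=I,$$
where $\eta>0$ sets the unit of the covariate. There are two subsets of size $m$. Their points $t_i$ are the $(i-\frac12)/m$ quantiles of $(1+b\operatorname{sgn}t)\nu$ and of $(1-b\operatorname{sgn}t)\nu$. One subset thus slightly oversamples the positive values, and the other the negative values.

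**Proposition 7.** *Let $p\ge2$ and $0<b\le1/2$. For every sufficiently large $m$, and then every sufficiently small $\eta$, the partition is $b$-balanced and the intercept has variance ratio*
$$\cos^2(\beta\log p/\pi)+O(b).$$

The true posterior of the intercept does not depend on $\eta$, and neither do its subset posteriors. The loss comes entirely from the combination step.

Both examples use the following notation. Let $\chi_0=1$ and $\chi_l(\cos\omega)=\sqrt2\cos l\omega$, and set
$$J=\Big(\int\operatorname{sgn}(t)\,\chi_l\chi_{l'}\,d\nu\Big)_{0\le l,l'<p},\qquad U_b=U\{(I+bJ)^{-1}\}.$$
The entry $J_{ll'}$ vanishes when $l+l'$ is even. Also $\|J\|<1$, since a nonzero polynomial cannot vanish on an interval. Let $H$ be the projection onto the even coordinates. Let $v=Hv$ be the unit vector proportional to $(\chi_l(0))_{l<p}$. Finally, put $D_\eta=\mathrm{diag}(1,\eta^{-1},\dots,\eta^{-(p-1)})$.

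### 4.2 A randomly partitioned stratified design

This is the design for Theorem 5. Let $h=\lfloor p/\log^5p\rfloor$, and let $r$ be the smallest even integer that is at least $(k-1)\tau^{-2}\log^2p$. Put $b=\{(k-1)/r\}^{1/2}$, so that $b\log p\to\tau$.

Take $J$, $U_b$, $H$ and $v$ in dimension $2h$. For odd $s$, let $J_s$ be column $s$ of $J$. For even $l$, let $J'_l$ be column $l$ of $(H-\sum_sJ_sJ_s^T)^{1/2}$. All these vectors have norm at most one and are supported on the even coordinates.

Replace each odd coordinate $s$ by $d_s\ge\log^4p$ consecutive coordinates $(s,1),\dots,(s,d_s)$, where $\sum_sd_s=p-h$. The vectors $u_i\in\mathbb R^p$ are

- $r/2$ copies of each of $r^{-1/2}(d_s^{-1/2}J_s\pm e_{s,t})$, for every $(s,t)$, where $e_{s,t}$ is a coordinate vector;
- $r'=r\lceil\log p\rceil^2$ copies of $r'^{-1/2}J'_l$, for every even $l$.

Each pair $(s,t)$ is a stratum with a balanced binary treatment and its own treatment effect. We have $\sum_iu_iu_i^T=I$, $n\sim rp$ and $\ell\sim1/r$. Set $\Sigma=I$ and $x_i=D_\eta^{-1}u_i$, where $\eta$ is chosen in the proof.

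## 5 Discussion

We have found the exact range in which the joint WASP quantifies uncertainty correctly in the Gaussian linear model. The failure is invisible to the usual criterion: when $b\to0$, the expected squared $W_2$ error is negligible relative to $\mathrm{tr}\,V$, even if some interval has vanishing coverage.

The results are also reassuring. By Theorem 3(b), a nonvanishing loss for small $b$ requires a condition number that is doubly exponential in $1/b$. There are two simple remedies. In coordinates where $V_1=I$ we have $\kappa(V)\le3$, so Theorem 2 gives $R_{\min}\ge1-Cb$. Alternatively, one can take the barycenter of the subset posteriors of $a^T\theta$ itself, as Li et al. (2017) do. Its variance ratio always lies between $1/(1+b)$ and $1/(1-b)$.

Two questions remain open. For $2\le k<\log p$, our sufficient condition is $\ell\log^3p\to0$ and our necessary condition is $k\ell\log^2p\to0$. We also do not know whether Theorems 2 and 4 extend to non-Gaussian subset posteriors.

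## Appendix A. Proofs of Theorems

Lemmas B.1–B.7 are stated and proved in Appendix B. For $B\succ0$, write
$$N_B=(VBV)^{1/2},\qquad\bar L_B=k^{-1}\sum_jL(N_B,G_j^{-1}).$$

### A.1 Proof of Proposition 1

For $|g-1|\le b$ we have $2-g\le1/g\le(2-g)/(1-b^2)$. Applying this to each $G_j$ and averaging gives
$$V\preceq\tilde V\preceq(1-b^2)^{-1}V.$$
By (3), $R_{\max}\le(1-b^2)^{-1}$ and $\det(V^{-1}\bar V)\ge(1+b)^{-p}$. Hence $R_{\min}\ge(1+b)^{-p}(1-b^2)^p$, which proves (a).

The $\mu_j$ are independent and unbiased, with covariances $kV_j$. Thus $\bar\mu$ is unbiased and Gaussian with covariance $\tilde V$, which proves (c).

Since $\mathrm{cov}(\mu_j,\mu)=V$, we have $E|\bar\mu-\mu|^2=\mathrm{tr}(\tilde V-V)\le\frac43b^2\mathrm{tr}\,V$. For $Z\sim N_p(0,I)$, the coupling $(V^{1/2}Z,V^{1/2}G_j^{-1/2}Z)$ shows that $N_p(0,V_j)$ is within $b(\mathrm{tr}\,V)^{1/2}$ of $N_p(0,V)$. By the triangle inequality and the minimizing property of the barycenter, $N_p(0,\bar V)$ is within twice this distance of $N_p(0,V)$. This proves (b). ∎

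### A.2 Proof of Theorem 2

Let $B=V^{-1/2}\bar VV^{-1/2}$ and $N=N_B$. Fix $j$ and a unit vector $w$. For $0\le t\le1$, put $L_t=L(N,G_j^{-t})$ and $w_t=L_t^Tw$. Then $w_0=w$ and $\dot w_t=(L_t^{-1}\dot L_t)^Tw_t$.

By (3), $\kappa(\bar V)\le3\kappa(V)$. Hence $\kappa(N)^2\le3\kappa(V)^2$ and $\kappa(NL_t)\le3\kappa(V)$. Since $\|\log G_j\|\le\epsilon$, Lemma B.2 gives
$$\|L_t^{-1}\dot L_t\|\le\frac\epsilon2\Big(1+\frac4\pi+\frac2\pi\log q\Big)\le\phi:=\frac\epsilon\pi(\log q+4).$$
The angle between $w_1$ and $w$ is therefore at most $\phi$. Moreover $|w_1|^2=w^TG_j^{-1}w\ge1/(1+b)$.

If $\phi<\pi/2$, it follows that $w^Tw_1\ge(1+b)^{-1/2}\cos\phi$. Averaging over $j$ and using Lemma B.3,
$$w^TBw=|\bar L_B^Tw|^2\ge(w^T\bar L_B^Tw)^2\ge\frac{\cos^2\phi}{1+b}.$$
If $\phi\ge\pi/2$, the first inequality of the theorem is trivial.

The second inequality is trivial unless $b\log q\le\pi^2/2$. In that case it follows from $\epsilon\le b+b^2$ and the Lipschitz continuity of $\psi$. ∎

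### A.3 Proof of Proposition 7

Let $\vartheta$ be the coefficient vector of the regression function in the basis $\chi_l(t)$. Then $\theta=D_\eta\Xi\vartheta$, where $\Xi$ is upper triangular with positive diagonal and does not depend on $\eta$. The intercept is $\sum_l\chi_l(0)\vartheta_l$.

The two subset precisions of $\vartheta$, divided by $n$, converge to $I\pm bJ$ as $m\to\infty$. The imbalance therefore converges to $b\|J\|<b$.

For every $A\succ0$ we have $U(\Xi A\Xi^T)=\Xi U(A)$. By Lemma B.5, letting first $\eta\to0$ and then $m\to\infty$, the variance ratio of the intercept tends to $|\frac12(U_b+U_{-b})^Tv|^2$.

Conjugation by the diagonal sign matrix $2H-I$ maps $J$ to $-J$, and hence $U_b$ to $U_{-b}$. Since $Hv=v$,
$$\tfrac12(U_b+U_{-b})^Tv=HU_b^Tv.\tag{5}$$
Lemma B.6 completes the proof. ∎

### A.4 Proof of Theorem 3

The lower bounds in (a) and (b) follow from Theorem 2.

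*Part (a).* Apply Proposition 7 with $b'=\min\{b,\pi^2/(2\log p)\}$, and note that $\operatorname{artanh}(b')\log p=b'\log p+O(b^2)$.

*Part (b).* We may assume $b\le\pi^{-2}$. By lowering $K$, we may also assume $b\log\log K\le\pi^2/2$. Put $p=\lfloor b^2\log K\rfloor$. If $p<2$, then $\psi(b\log\log K)=1-O\{b\log(1/b)\}$, and Proposition 1(a) suffices.

Otherwise take $V_\pm=D_\eta(I\pm bJ)^{-1}D_\eta$ with $\eta=b/p$. Then $V=D_\eta^2$ and
$$\log\kappa(V)\le2p\log(p/b)\le2b^2\log K\,\log\log K\le\log K.$$
Either $R_{\min}\le b$, or the quantitative part of Lemma B.5 applies with $\lambda=b$ and has error $O(b)$. In the second case, (5) and Lemma B.6 give $R_{\min}\le\cos^2(\beta\log p/\pi)+Cb$. Finally, $\beta\log p=b\log\log K+O\{b\log(1/b)\}$.

*Part (c).* Let $g_\pm(z)=\exp\{\pm(2\beta/\pi)\arctan z\}$. On the unit disk, $|\mathrm{Re}\arctan z|\le\pi/4$, so $|g_\pm|\le e^{\beta/2}$.

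Let $U_\pm$ be the $p\times p$ upper triangular Toeplitz matrices formed from the Taylor coefficients of $g_\pm$. They have unit diagonal, are inverse to each other, and have norms at most $e^{\beta/2}$. Thus $C_\pm=U_\pm U_\pm^T$ has spectrum in $[e^{-\beta},e^\beta]$. The pair $V_\pm=D_\eta C_\pm D_\eta$ is then $\tanh\beta=b$ balanced, and $V\succeq e^{-\beta}D_\eta^2$.

The symbol $(g_++g_-)/2=\cosh\{(2\beta/\pi)\arctan z\}$ vanishes at $z=\mathrm ir$. Its infinite upper triangular Toeplitz matrix therefore annihilates the vector $((\mathrm ir)^l)_{l\ge0}$. Splitting this vector at $l=p$ shows that
$$\sigma_{\min}^2\{(U_++U_-)/2\}\le e^\beta r^{2p}/(1-r^{2p}).$$
Since $e^{2\beta}\le3$, Lemma B.5 gives the claim for small $\eta$. ∎

### A.5 Proof of Theorem 4

To handle unbalanced outcomes, we replace $1/g$ by
$$f(g)=1-\frac{g-1}{1+(g-1)^2}\in[\tfrac12,\tfrac32],\qquad\text{and put}\quad Z(G)=L\{V,f(G)\}.\tag{6}$$
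Let $Z_j=Z(G_j)$ and $\bar Z=k^{-1}\sum_jZ_j$.

Resampling the label of observation $i$ can change $G_j$ in two ways. It can subtract $ku_iu_i^T$, but only if $i\in S_j$. It can add $ku_iu_i^T$, with conditional probability at most $1/k$. Lemma B.7 covers these changes with the weights $\omega_i=1(i\in S_j)$ and $\omega_i=1/k$, respectively.

*The mean of $\bar Z$.* For a unit vector $w$, the Efron–Stein inequality applied to each coordinate, together with Lemma B.7, gives
$$E|Z_1^Tw-EZ_1^Tw|^2\le Ck\ell\log^2(2p).$$
We have $f(g)\ge2-g-(g-1)^2/2$, $EG_1=I$ and $E(G_1-I)^2\preceq k\ell I$. Hence $E|Z_1^Tw|^2=w^TEf(G_1)w\ge1-k\ell/2$. Since $E\bar Z=EZ_1$,
$$\sigma_{\min}^2(E\bar Z)\ge1-Ck\ell\log^2(2p)=1-o(1).$$

*The fluctuation of $\bar Z$.* We use the following case of Theorem 4.2 of Paulin et al. (2016), applied to the Hermitian dilation with moment order $\lceil\log2p\rceil$. Let $M$ be a bounded $p\times p$ matrix function of independent variables, and let $\delta_i$ be its change when variable $i$ is resampled. Write $E'$ for expectation over the resampling. If $\sum_iE'\delta_i\delta_i^T$ and $\sum_iE'\delta_i^T\delta_i$ are both $\preceq\sigma^2I$ almost surely, then $E\|M-EM\|\le C\sigma\log^{1/2}(2p)$.

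For $M=\bar Z$, each $\delta_i$ is either zero or $k^{-1}$ times the sum of one removal increment and one addition increment. Summing Lemma B.7 over the $k$ subsets gives $\sigma^2\le C\ell\log^2(2p)$. Therefore
$$E\|\bar Z-E\bar Z\|\le C\{\ell\log^3(2p)\}^{1/2}\to0.$$

*Conclusion.* Choose $b$ with $b^2\log(2p)\to0$ and $b^2/\{k\ell\log(kp)\}\to\infty$. By (4), the partition is $b$-balanced with probability tending to one.

On this event, $\|f(G_j)-G_j^{-1}\|\le Cb^2$. Since $N_I=V$, Lemma B.2 gives $\|\bar L_I-\bar Z\|\le Cb^2\log(2p)\to0$. Thus $\sigma_{\min}(\bar L_I)\ge1-o_P(1)$. Lemma B.4 and Proposition 1(a) finish the proof. ∎

### A.6 Proofs of Theorem 5 and Corollary 6

Use the design of Section 4.2. In this proof constants may depend on $\tau$ and $\alpha$, and matrix errors are measured in operator norm.

*The subset Gram matrices.* Fix $j$. Let $n^\pm_{st}$ count the rows of stratum $(s,t)$ with sign $\pm$ that fall in $S_j$. Let $n'_l$ count the copies of $r'^{-1/2}J'_l$ in $S_j$. Put
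$$\zeta_{st}=\frac kr(n^+_{st}+n^-_{st}),\quad\xi_{st}=\frac kr(n^+_{st}-n^-_{st}),\quad\bar\zeta_s=\frac1{d_s}\sum_t\zeta_{st},\quad\zeta'_l=\frac k{r'}n'_l.$$
Then $G_j$ has three parts:

- the stratum block is $\mathrm{diag}(\zeta_{st})$;
- the even block is $\sum_s\bar\zeta_sJ_sJ_s^T+\sum_l\zeta'_lJ'_lJ_l'^T$;
- the cross block has columns $d_s^{-1/2}\xi_{st}J_s$.

Both $\zeta_{st}-1$ and $\xi_{st}$ are sums of independent centered terms bounded by $k/r\le2b^2$, and both have variance $b^2$. Write $\xi_s=(\xi_{st})_t$. With probability tending to one, uniformly over all indices including $j$,
$$|\zeta_{st}-1|+|\xi_{st}|\le Cb\log^{1/2}p,\qquad|\bar\zeta_s-1|+|\zeta'_l-1|=o(b),\qquad|\xi_s|^2=b^2d_s\{1+o(1)\}.\tag{7}$$
The first two bounds follow from Bernstein's inequality and a union bound.

For the third, truncate the variables $\xi_{st}^2/b^2$, which are independent over $t$, at $C^2\log p$. The truncation has no effect when the first bound holds. It changes their means by $O(1/\log p)$, because $E\xi_{st}^4=O(b^4)$. Hoeffding's inequality and a union bound then bound the deviation of their average by $O\{(\log^3p/d_s)^{1/2}\}=o(1)$.

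From now on we work on the event (7). Define an isometry $\Gamma_j:\mathbb R^{2h}\to\mathbb R^p$ that fixes the even coordinates and maps $e_s$ to $\sum_t\xi_{st}e_{s,t}/|\xi_s|$. Let $\Lambda_j$ be diagonal, with entries $1$ on the even coordinates and $\zeta_{st}^{-1/2}$ on the others. Vectors belonging to different $s$ have disjoint supports, so (7) gives
$$\Lambda_jG_j\Lambda_j=I+b\,\Gamma_jJ\Gamma_j^T+o(b),\qquad\Lambda_j=I+O(\log^{-1/2}p).\tag{8}$$
This proves the assertion about $\max_j\|G_j-I\|$.

*Their Cholesky factors.* We have $J_{ll}=0$ and $(I+bJ)^{-1}\preceq(I-bJ)/(1-b^2)$. Hence
$$(U_b)_{ll}^2\le(U_bU_b^T)_{ll}\le(1-b^2)^{-1},\qquad(U_b)_{ll}^{-2}\le(I+bJ)_{ll}=1.$$
Let $U_*$ be $U_b$ with its diagonal replaced by ones. Then $U_*=U_b+O(b^2)$.

The matrix $\tilde U_j=I+\Gamma_j(U_*-I)\Gamma_j^T$ is upper triangular with unit diagonal. By (8),
$$\tilde U_j\tilde U_j^T=I+\Gamma_j(U_*U_*^T-I)\Gamma_j^T=(\Lambda_jG_j\Lambda_j)^{-1}+o(b).$$
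Since $b\log p=O(1)$, Lemma B.2 yields
$$U(G_j^{-1})=\Lambda_j\,U\{(\Lambda_jG_j\Lambda_j)^{-1}\}=\tilde U_j+o(1).$$

*Averaging.* The vector $\tilde v=\Gamma_jv$ is nonrandom and does not depend on $j$. It satisfies $\tilde U_j^T\tilde v=\Gamma_jU_*^Tv$.

For each stratum, the values of $\xi_{st}$ sum to zero over $j$. By the last part of (7), $k^{-1}\sum_j\Gamma_je_s=o(1)$ uniformly in odd $s$. These vectors have disjoint supports, so
$$\Big|k^{-1}\sum_jU(G_j^{-1})^T\tilde v\Big|=|HU_b^Tv|+o(1)\to|\cos(\tau/\pi)|,$$
by Lemma B.6 and $\beta\log(2h)\to\tau$.

For each $p$ there are finitely many partitions. Choose $\eta$ so small that the error in Lemma B.5 with $C_j=G_j^{-1}$ is at most $1/p$ whenever all $G_j$ are nonsingular. The contrast $a=D_\eta^{-1}\tilde v$ then proves Theorem 5.

In Corollary 6, sufficiency is Theorem 4. If $k\ell_p\log^2p\ge c>0$ along a subsequence, Theorem 5 with $\tau^2=\min(c/3,1)$ gives designs that eventually satisfy $\ell\le\ell_p$. For them $R(a)$ tends to a limit below one. ∎

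## Appendix B. Technical Lemmas

Write $\gamma(q)=\frac2\pi\log q+\frac4\pi$. The first two lemmas follow Mathias (1993, 1997), with the dependence on the condition number added.

**Lemma B.1.** *Let $F$ be a $p\times p$ matrix.*

*(a) If the real numbers $n_l$ take at most $q$ distinct values, then $\|(\operatorname{sgn}(n_{l'}-n_l)F_{ll'})\|\le\gamma(q)\|F\|$.*

*(b) If $\nu_l>0$ and $\max_l\nu_l\le K\min_l\nu_l$, then*
$$\Big\|\Big(\frac{\nu_{l'}-\nu_l}{\nu_{l'}+\nu_l}F_{ll'}\Big)\Big\|\le\gamma\big(\min\{p,\,2+\tfrac12\log K\}\big)\|F\|.$$

*Proof.* (a) Replace the $n_l$ by their ranks among the distinct values, and put $\omega_j=(2j-1)\pi/q$. For integers $d\ge1$,
$$\cot(\omega/2)\sin d\omega=1+2\sum_{0<s<d}\cos s\omega+\cos d\omega.$$
Also $\sum_{j=1}^q\cos s\omega_j=0$ for $0<s<q$. Thus $\operatorname{sgn}d=q^{-1}\sum_j\cot(\omega_j/2)\sin d\omega_j$ for $|d|<q$.

Entrywise multiplication by $e^{\mathrm i(n_{l'}-n_l)\omega}$ is a unitary conjugation. The required norm is therefore at most
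$$q^{-1}\sum_j|\cot(\omega_j/2)|\le\frac4\pi\sum_{s\le q,\ s\text{ odd}}\frac1s\le\gamma(q).$$

(b) Let $g(x)=\tanh(x/2)$, so that the multiplier is $g(\log\nu_{l'}-\log\nu_l)$. Let $h>0$ be random with density $-hg''(h)$. Integration by parts gives $E\min(x/h,1)=g(x)$ for $x\ge0$, and $Eh^{-1}=1/2$.

Let $\omega$ be independent and uniform on $(0,1)$, and put $n_l=\lfloor h^{-1}\log\nu_l+\omega\rfloor$. The multiplier equals $E\operatorname{sgn}(n_{l'}-n_l)$. The $n_l$ take at most $\min(p,2+h^{-1}\log K)$ values. Apply (a) and Jensen's inequality. ∎

**Lemma B.2.** *Let $A=A_t\succ0$ be a smooth path, let $N\succ0$ be fixed, and put $L=L(N,A)$. Then*
$$\|L^{-1}\dot L\|\le\tfrac12\{1+\gamma(q)\}\,\|A^{-1/2}\dot AA^{-1/2}\|,\qquad q=\min\{p,\,2+\tfrac12\log\kappa(NL)\}.$$
*The same bound holds for $U(A)$ with $q=p$. Consequently, $L(N,\cdot)$ and $U(\cdot)$ are $C\log(2p)$-Lipschitz on $\{I/4\preceq A\preceq4I\}$.*

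*Proof.* Put $P=NL$ and $F=L^{-1}\dot AL^{-T}$, so that $\|F\|=\|A^{-1/2}\dot AA^{-1/2}\|$. Differentiating $P^2=NAN$ gives $P\dot P+\dot PP=PFP$. In an eigenbasis of $P$, with eigenvalues $\nu_l$, the matrix $L^{-1}\dot L=P^{-1}\dot P$ has entries
$$\frac12\Big(1+\frac{\nu_{l'}-\nu_l}{\nu_{l'}+\nu_l}\Big)F_{ll'}.$$
For the Cholesky factor, $U^{-1}\dot U$ is upper triangular, and its sum with its transpose is $F=U^{-1}\dot AU^{-T}$. Its entries are therefore $\frac12\{1+\operatorname{sgn}(l'-l)\}F_{ll'}$. Apply Lemma B.1, and integrate along line segments for the last claim. ∎

The next lemma rewrites the fixed point map of Álvarez-Esteban et al. (2016).

**Lemma B.3.** *The matrix $V^{-1/2}\bar VV^{-1/2}$ is the unique positive definite solution of $B=\bar L_B\bar L_B^T$.*

*Proof.* For $B\succ0$, put $S=V^{1/2}BV^{1/2}$. The polar decomposition gives $S^{1/2}V^{1/2}=ON_B$ with $O$ orthogonal. Hence
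$$M:=k^{-1}\sum_j(S^{1/2}V_jS^{1/2})^{1/2}=ON_B\bar L_BO^T.$$
It follows that $M^2=MM^T=ON_B\bar L_B\bar L_B^TN_BO^T$, while $S^2=ON_BBN_BO^T$. Both $M$ and $S$ are positive definite. So $S$ solves (1) if and only if $B=\bar L_B\bar L_B^T$. ∎

**Lemma B.4.** *If the partition is $b$-balanced with $b\le1/16$, and $s=\sigma_{\min}(\bar L_I)\ge3/4$, then $R_{\min}\ge(s-4b)^2$.*

*Proof.* Let $I/4\preceq B\preceq4I$. Operator monotonicity of the square root gives $V/2\preceq N_B\preceq2V$. Along the segment $N$ from $V$ to $N_B$, the matrix $K=N^{-1/2}\dot NN^{-1/2}$ thus has norm at most $2$.

Put $L=L(N,G_j^{-1})$ and $P=NL$. Since $LL^T$ is constant, $\dot L=L\Omega$ with $\Omega$ skew-symmetric. The symmetry of $\dot P=\dot NL+P\Omega$ gives
$$P\Omega+\Omega P=PN^{-1}\dot N-\dot NN^{-1}P.$$
Operator monotonicity also gives $(1+b)^{-1/2}N\preceq P\preceq(1-b)^{-1/2}N$. So $P=N^{1/2}(I+Y)N^{1/2}$ with $\|Y\|\le b$. The right side of the display is then
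$$N^{1/2}(YK-KY)N^{1/2}=P^{1/2}QP^{1/2},\qquad\|Q\|\le4b\sqrt{1+b}.$$
Therefore $\Omega=\int_0^\infty e^{-xP}P^{1/2}QP^{1/2}e^{-xP}dx$. Since $\int_0^\infty Pe^{-2xP}dx=I/2$, the Cauchy–Schwarz inequality gives $\|\Omega\|\le\|Q\|/2$. Hence $\|\dot L\|\le4b$ and $\|\bar L_B-\bar L_I\|\le4b$.

It follows that
$$I/4\preceq(s-4b)^2I\preceq\bar L_B\bar L_B^T\preceq4I.$$
By Brouwer's theorem, $B\mapsto\bar L_B\bar L_B^T$ has a fixed point in $\{I/4\preceq B\preceq4I\}$. Lemma B.3 identifies it with $V^{-1/2}\bar VV^{-1/2}$. ∎

**Lemma B.5.** *Let $C_1,\dots,C_k\succ0$, $0<\eta\le1$ and $\bar U=k^{-1}\sum_jU(C_j)$. Write the solution of (1) for $V_j=D_\eta C_jD_\eta$ as $D_\eta\bar C_\eta D_\eta$. Then $\bar C_\eta\to\bar U\bar U^T$ as $\eta\to0$. If $I/2\preceq C_j\preceq2I$ for all $j$ and $\bar C_\eta\succeq\lambda I$, then*
$$\|\bar C_\eta-\bar U\bar U^T\|\le C\eta^2(p/\lambda)^{1/2}\log(2p).$$

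*Proof.* Put $M_j=D_\eta^{-1}T_jD_\eta$ and $F_j=M_jU(\bar C_\eta)$. By (2), $F_jF_j^T=C_j$ and $k^{-1}\sum_jF_j=U(\bar C_\eta)$. The diagonal of $M_j$ is positive, and the symmetry of $T_j$ gives $(M_j)_{ll'}=\eta^{2(l-l')}(M_j)_{l'l}$.

Let $F'_j$ be obtained by deleting the strictly lower triangular part of $M_j$ in the definition of $F_j$. It is upper triangular with positive diagonal, so $F'_j=U(F'_jF_j'^T)$. With $\|\cdot\|_F$ the Frobenius norm,
$$\|F_j-F'_j\|\le\eta^2\|M_j\|_F\|\bar C_\eta\|^{1/2}\le\eta^2\{\mathrm{tr}(C_j)\,\kappa(\bar C_\eta)\}^{1/2}.$$
The first two bounds in (3) show that $\kappa(\bar C_\eta)$ is bounded in $\eta$. Continuity of $U(\cdot)$ then gives $F_j\to U(C_j)$, which proves the limit.

Under the additional assumptions, the last display is at most $\delta=2\eta^2(p/\lambda)^{1/2}$. If $\delta\le1/16$, then $\|F'_jF_j'^T-C_j\|\le4\delta$, and Lemma B.2 gives $\|F_j-U(C_j)\|\le C\delta\log(2p)$. If $\delta>1/16$, the claim is trivial. ∎

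**Lemma B.6.** *For $p\ge2$ and $0<b\le1/2$, we have $|HU_b^Tv-\cos(\beta\log p/\pi)\,v|\le Cb$.*

*Proof.* Column $l$ of $U_b$ contains the coefficients, in the basis $(\chi_l)$, of the orthonormal polynomial $q_l$ for the measure $\nu_b=(1+b\operatorname{sgn}t)\nu$. We will show that, uniformly in even $l\ge2$,
$$q_l(0)=\chi_l(0)\cos(\beta\log l/\pi)+O(b).\tag{9}$$
This suffices, because $q_0=1$, $\sum_{l<p}\chi_l(0)^2\ge p/2$ and $\sum_{l=1}^p\log^2(p/l)\le2p$.

We use the Szegő function (Szegő, 1975). Let $c=2\beta/\pi<1$ and
$$g(z)=\exp(-c\arctan z)=\sum_{s\ge0}g_sz^s.$$
Both $g$ and $1/g$ are bounded on the unit disk. For $z=e^{\mathrm i\omega}$ and $t=\cos\omega$, we have $1+b\operatorname{sgn}t=(1-b^2)^{1/2}|g(z)|^{-2}$ almost everywhere.

*Coefficient bound.* Put $h_s=sg_s$. The equation $(1+z^2)g'=-cg$ gives $h_0=0$, $h_1=-c$ and $h_{s+1}+h_{s-1}=-(c/s)h_s$. Therefore
$$Q_s:=h_s^2+h_{s-1}^2+(c/s)h_sh_{s-1}=h_{s+1}^2+h_s^2+(c/s)h_{s+1}h_s.$$
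It follows that $|h_sh_{s+1}|\le Q_s$ and $Q_{s+1}\le[1+1/\{s(s+1)\}]Q_s$. Since $Q_1=c^2$, we get $h_s^2\le2Q_s\le2ec^2$. Thus $|g_s|\le Cb/s$ for $s\ge1$.

*Approximation of $q_l$.* Let
$$\Psi_l=2\,\mathrm{Re}\{z^{-l}g(z)\}=2\sum_{s\ge0}g_s\cos(l-s)\omega.$$
The function $\Psi_l|g|^{-2}=z^{-l}/\bar g+z^l/g$ has no Fourier modes of order less than $l$ in absolute value. So $\Psi_l$ is orthogonal in $L^2(\nu_b)$ to all polynomials in $t$ of degree less than $l$.

Let $\tilde q_l$ be the sum of the terms with $s\le l$. It is a polynomial in $t$ with leading term $\sqrt2\chi_l$, and $\|\Psi_l-\tilde q_l\|_{L^2(\nu_b)}\le Cb/\sqrt l$. Its projection onto the polynomials of degree less than $l$ therefore has $L^2$ norm at most $Cb/\sqrt l$. That projection has supremum norm at most $Cb$, because $\sum_{s<l}\chi_s^2\le2l$.

Subtracting the projection leaves a positive multiple of $q_l$. This multiple has the least $L^2(\nu_b)$ norm among polynomials with leading term $\sqrt2\chi_l$. Its squared norm thus lies in $[2(1-b),2(1+b)]$. Hence
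$$q_l(0)=2^{-1/2}\{1+O(b)\}\{\tilde q_l(0)+O(b)\}.$$

*Evaluation at zero.* For even $l$, we have $\tilde q_l(0)=\sqrt2\chi_l(0)\,\mathrm{Re}\sum_{s\le l}g_s\mathrm i^s$. With $\rho=(l-1)/(l+1)$,
$$\Big|\sum_{s\le l}g_s\mathrm i^s-g(\mathrm i\rho)\Big|\le(1-\rho)\sum_{s\le l}s|g_s|+\sum_{s>l}|g_s|\rho^s\le Cb.$$
Finally, $g(\mathrm i\rho)=\exp(-\mathrm i\beta\log l/\pi)$, which proves (9). ∎

**Lemma B.7.** *Let $Z(\cdot)$ be as in (6), let $G\succeq0$, and suppose that $k\ell\le1/8$. Fix a sign and put $\Delta_i=Z(G\pm ku_iu_i^T)-Z(G)$. If $\omega_i\ge0$ and $\sum_i\omega_iu_iu_i^T\preceq(I+G)/k$, then*
$$\sum_i\omega_i(\Delta_i\Delta_i^T+\Delta_i^T\Delta_i)\preceq Ck\ell\log^2(2p)\,I.$$

*Proof.* Write $Z=Z(G)$, and note that $\|Z\|,\|Z^{-1}\|\le\sqrt2$. Let $\mathcal R=(G-I+\mathrm iI)^{-1}$, so that $f(G)=I-\mathrm{Re}\,\mathcal R$. The Sherman–Morrison formula gives
$$F_i:=Z^{-1}\{f(G\pm ku_iu_i^T)-f(G)\}Z^{-T}=Y_iK_iY_i^T.$$
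Here $Y_i=Z^{-1}[\mathrm{Re}\,\mathcal Ru_i,\ \mathrm{Im}\,\mathcal Ru_i]$ is $p\times2$, and $K_i$ is a symmetric $2\times2$ matrix with $\|K_i\|\le2k$. Since $(1+g)/\{1+(g-1)^2\}\le3$,
$$\|Y_i\|_F^2\le2\ell,\qquad\sum_i\omega_iY_iY_i^T\preceq(6/k)I.\tag{10}$$

Put $P=VZ\succ0$ and $X_i=Z^{-1}\Delta_i$. Then $X_i=P^{-1}[\{P(I+F_i)P\}^{1/2}-P]$. We use the Woodbury identity and the formula $A^{1/2}=\frac2\pi\int_0^\infty A(A+t^2I)^{-1}dt$ to get
$$X_i=\frac2\pi\int_0^\infty S_tY_iK_{it}Y_i^TB_t\,dt,$$
where
$$S_t=t^2(P^2+t^2I)^{-1},\qquad B_t=P(P^2+t^2I)^{-1},\qquad K_{it}=K_i(I+Y_i^TPB_tY_iK_i)^{-1}.$$
Because $\|K_i\|\|Y_i\|^2\le1/2$, we have $\|K_{it}\|\le4k$.

The matrices $B_t$ are positive definite and integrate to $(\pi/2)I$. By Cauchy–Schwarz, $\frac2\pi\int|Y_i^TB_tz|\,dt\le2\sqrt\ell$ for every unit vector $z$.

Order the eigenvectors of $P$ by increasing eigenvalue, and let $E_l$ be the projection onto the first $l$ of them. Since $S_t$ is a decreasing function of $P$ with values in $[0,1]$, it is a convex combination of $E_0,\dots,E_p$. Consequently, for every $w$,
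$$|X_i^Tw|\le8k\sqrt\ell\,\max_l|Y_i^TE_lw|.$$

Each $E_l$ is a sum of projections $E_{\mathcal I}$ onto dyadic blocks $\mathcal I$ of indices, with at most one block from each of at most $1+\log_2p$ levels. Thus
$$\max_l|Y_i^TE_lw|^2\le(1+\log_2p)\sum_{\mathcal I}|Y_i^TE_{\mathcal I}w|^2.$$
The projections within one level are mutually orthogonal. Summing over $i$ and using (10),
$$\sum_i\omega_i|X_i^Tw|^2\le384\,k\ell\,(1+\log_2p)^2|w|^2.$$

For the other product, $(I+X_i)(I+X_i)^T=I+F_i$ implies $X_i=F_i-(I+X_i)X_i^T$ and $\|I+X_i\|\le\sqrt2$. By (10), $\sum_i\omega_i|F_iw|^2\le48k\ell|w|^2$. So $\sum_i\omega_i|X_iw|^2$ obeys the same bound up to a constant. Since $\Delta_i=ZX_i$, the lemma follows. ∎
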